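# A One-Pass Algorithm for Cox Regression with Near-Optimal Memory–Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cox partial likelihood compares each event with every subject still at risk, so it is not an average of per-sample losses. Stochastic methods commonly shrink the risk sets to mini-batches, which loses efficiency, or merge nearby risk sets, which introduces bias. We give an algorithm that reads $n$ independent observations once and stores $O(Kd)$ numbers, where $d$ is the number of covariates and $K$ is chosen by the user. Its mean squared distance from the full Cox estimator is $O(n^{-1}K^{-2}+n^{-2}\log^2 n)$. The two estimators are therefore asymptotically equivalent whenever $K\to\infty$, however slowly. No smoothness is assumed, ties are allowed, and the model may be misspecified. We also prove that every one-pass algorithm with $S\le c\sqrt n$ bits of memory has worst-case mean squared distance $\Omega(n^{-1}S^{-2})$, even in correctly specified models with one binary covariate. Corresponding upper and lower bounds hold for the loss of statistical efficiency.

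## 1 Introduction

Cox regression [1] is the standard method for learning from censored time-to-event data. For losses that are averages over observations, one pass of stochastic approximation is as accurate, to first order, as empirical risk minimization [2, 3]. These results do not cover the Cox loss, in which each event has its own normalizer, summed over everyone still at risk. This paper determines, up to logarithmic factors, how closely one pass with limited memory can reproduce the Cox estimator.

**Related Work.** Tarkhan and Simon [4] run stochastic gradient descent on partial likelihoods formed within batches of size $b$. Zeng, Tang, Ren and Ding [5] show that, in a correctly specified model, the variance of mini-batch estimation approaches the information bound as $b$ grows. With disjoint batches the relative loss can be of order $1/b$ (see Section 3), as in nested case-control sampling [6]. Under misspecification, the target itself generally depends on $b$. Online updating with a piecewise constant baseline hazard is studied in [7].

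For a stored data set, one can sample from the risk sets [8], construct unbiased gradients by multilevel simulation [9], or track normalizers by running averages [10]. The closest work is by Iashchinskaia and Gladin [11], who let nearby risk sets share a normalizer. Their grouping preserves the gradient to second order and gives the rate $\widetilde O(T^{-4/5})$ after $T$ stochastic steps. Under further conditions, they obtain first-order equivalence to the Cox estimator with sublinear auxiliary state.

**Contribution.** Our algorithm also shares normalizers, but it removes the grouping bias exactly. The number of groups $K$ then affects only the variance, through a term of relative size $K^{-2}$. As a result, one pass and arbitrarily slowly growing $K$ suffice for first-order equivalence, with or without a correct model.

Our second contribution is a lower bound showing that the exponent $2$ is optimal among all one-pass algorithms. To our knowledge, this trade-off was not previously known.

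## 2 A One-Pass Cox Estimator with Guaranteed Error Bounds

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. Projection onto a convex set $\Theta$ is $\Pi_\Theta$. We write $Pf$ for the mean of $f$ under $P$, and $P_m$ for the empirical law of $m$ observations. The positive constants $c,C$ may change from line to line. They depend only on the parameters $B,\rho,\mu$ below, unless stated otherwise.

### 2.1 Background: The Partial Likelihood

An observation is $O=(Y,\Delta,Z)\sim P$. Here $Y$ is a time, $\Delta\in\{0,1\}$ indicates an event, and $Z\in\mathbb R^d$ is a covariate vector. Let $\Theta=\{\beta:\|\beta\|\le B\}$ and define

$$
w_\beta(z)=e^{\beta^\top z-B},\qquad
s_\beta(t)=\mathbb E[w_\beta(Z)\mathbf 1\{Y\ge t\}],\qquad
v_\beta(t)=\mathbb E[Zw_\beta(Z)\mathbf 1\{Y\ge t\}].
$$

Let $Q_{\beta,t}$ be the law of $Z$ after reweighting $P$ by $w_\beta(Z)\mathbf 1\{Y\ge t\}/s_\beta(t)$. Its mean is $\bar z_\beta(t)=v_\beta(t)/s_\beta(t)$. The population loss is

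$$
L(\beta)=\mathbb E\big[\Delta(\log s_\beta(Y)-\beta^\top Z)\big].
$$

Its gradient and Hessian are

$$
g(\beta)=\mathbb E\big[\Delta(\bar z_\beta(Y)-Z)\big],\qquad
H(\beta)=\mathbb E\big[\Delta\operatorname{Cov}(Q_{\beta,Y})\big].
$$

Replacing $P$ by $P_n$ gives the negative log partial likelihood, up to scaling and an additive constant, with Breslow's convention for ties. The Cox estimator $\hat\beta_{\rm Cox}$ is any measurable minimizer of this empirical loss over $\Theta$.

**Assumption 1.** Almost surely $\|Z\|\le1$ and $Y\le\tau$. Moreover, $P(Y=\tau)\ge\rho>0$.

This is the usual requirement that a positive fraction of subjects remain at risk when the study ends. It implies $w_\beta\le 1$ and $s_\beta(t)\ge\kappa:=\rho e^{-2B}$ for $\beta\in\Theta$ and $t\le\tau$.

**Assumption 2.** $H(\beta)\succeq\mu I$ on $\Theta$ for some $\mu>0$, and $g(\beta^\star)=0$ for some $\beta^\star$ with $\|\beta^\star\|\le B-1$.

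For $o=(y,\delta,z)$, the influence function of the gradient is

$$
\varphi_\beta(o)=\delta(\bar z_\beta(y)-z)
+w_\beta(z)\,\mathbb E\!\left[\Delta\mathbf 1\{Y\le y\}\frac{z-\bar z_\beta(Y)}{s_\beta(Y)}\right]-g(\beta).
$$

Set $H_\star=H(\beta^\star)$, $\psi=-H_\star^{-1}\varphi_{\beta^\star}$ and $V=P[\psi\psi^\top]$. Then $V$ is the asymptotic covariance of the Cox estimator [12]. In a correctly specified model with continuous event times, $V=H_\star^{-1}$, and this is the semiparametric efficiency bound [13, 14].

### 2.2 Algorithm

The inputs are $n$, $K$ and the constants in the assumptions. The stream is accessed through two kinds of *calls*.

- A *read* returns the next observation.
- A *draw from $Q_{\beta,t}$* scans the following observations and accepts each with probability $w_\beta(Z)\mathbf 1\{Y\ge t\}$. It returns the first accepted $Z$, which has law exactly $Q_{\beta,t}$.

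Fix $\beta$ and drop it from the notation. Let $\mathcal A\subset(-\infty,\tau]$ be a finite set of *knots* containing $\tau$, and let $a(y)$ be the least knot that is at least $y$. With $O'$ an independent copy of $O$, define for $a\in\mathcal A$

$$
\begin{aligned}
p_a&=\mathbb E[\Delta\mathbf 1\{a(Y)=a\}],\qquad s_a=s(a),\qquad v_a=v(a),\\
c_a&=\mathbb E\big[\Delta\mathbf 1\{a(Y)=a,\ Y\le Y'<a\}\,w(Z')(Z'-\bar z(Y))\big].
\end{aligned}
$$

We have $\mathbb E[\mathbf 1\{Y'\ge y\}w(Z')(Z'-\bar z(y))]=0$. Splitting this expectation at $a=a(y)$ gives

$$
s_a\bar z(y)=v_a+\mathbb E\big[\mathbf 1\{y\le Y'<a\}w(Z')(Z'-\bar z(y))\big].
$$

Consequently,

$$
g(\beta)=\sum_{a\in\mathcal A}\frac{p_av_a+c_a}{s_a}-\mathbb E[\Delta Z]. \tag{1}
$$

This identity is exact for every choice of knots, and it needs only one normalizer per knot.

Each of the following three routines runs on an *epoch* of $m$ consecutive observations. Let $\eta_t=1/(\mu(t+2))$.

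**Pilot.** Start at $\beta=0$. For $t=1,\dots,\lfloor\kappa m/6\rfloor$, read $O$, draw $Z'$ from $Q_{\beta,Y}$, and set

$$
\beta\leftarrow\Pi_\Theta\big(\beta-\eta_t\Delta(Z'-Z)\big).
$$

**Gradient$(\beta,\mathcal A,k)$.** Compute the empirical versions $\hat p_a,\hat s_a,\hat v_a$ from all $m$ observations. In parallel, on the same observations, run $N=\lfloor\kappa m/(6k)\rfloor$ rounds of the following steps.

1. For $i=1,\dots,k$, read $O_i$ and draw $\tilde Z_i$ from $Q_{\beta,Y_i}$.
2. Read $O_1',\dots,O_k'$.
3. For each knot, compute
$$
U_a=\frac1{k^2}\sum_{i,l=1}^k\Delta_i\mathbf 1\{a(Y_i)=a,\ Y_i\le Y_l'<a\}\,w(Z_l')(Z_l'-\tilde Z_i).
$$

Let $\hat c_a$ be the average of $U_a$ over the rounds. Return

$$
\hat g=\sum_{a\in\mathcal A}\frac{\hat p_a\hat v_a+\hat c_a}{\max\{\hat s_a,\kappa/2\}}-P_m[\Delta Z]. \tag{2}
$$

**Solve$(\beta,\hat g)$.** Start at $x=0$, and let $\Pi$ project onto the ball of radius $\|\hat g\|/\mu$. For $t=1,\dots,\lfloor\kappa m/6\rfloor$, read $O$, draw $Z'$ and $Z''$ from $Q_{\beta,Y}$, and set

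$$
x\leftarrow\Pi\Big(x-\eta_t\big(\tfrac\Delta2(Z'-Z'')(Z'-Z'')^\top x-\hat g\big)\Big).
$$

If the epoch ends before all calls are complete, Pilot and Solve return $0$, and Gradient uses $\hat c_a=0$. Gradient also uses $\hat c_a=0$ when $N=0$.

**Schedule.** Let $n\ge4$, and let $q$ be the largest integer with $3\cdot2^q-2\le n$. Divide the stream into epochs $0,\dots,2q$ with lengths

$$
(m_0,\dots,m_{2q})=(1,2,\dots,2^{q-1},\ n-2^{q+1}+2,\ 2^{q-1},\dots,2,1).
$$

Adjacent lengths differ by a factor of at most $8$. For $1\le j\le 2q-1$, put $k_j=\min\{K,\lfloor\sqrt{m_{j-1}}\rfloor\}$ and proceed as follows.

- In epoch $j-1$, run Pilot to obtain $\beta_j$. Let $\mathcal A_j$ consist of $\tau$ and the first $k_j$ observed times in that epoch.
- In epoch $j$, compute $\hat g_j=\mathrm{Gradient}(\beta_j,\mathcal A_j,k_j)$.
- In epoch $j+1$, compute $x_j=\mathrm{Solve}(\beta_j,\hat g_j)$.

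At most three routines run in any epoch. They share the observations and use independent coins. The output is

$$
\hat\beta=\frac1{n-2}\sum_{j=1}^{2q-1}m_j(\beta_j-x_j).
$$

Each $\beta_j-x_j$ is a classical one-step Newton estimator. Geometrically growing epochs also appear in [3].

The algorithm stores $O(Kd)$ numbers. The empirical moments are accumulated between consecutive knots and summed at the end of the epoch. Sorting and prefix sums evaluate one round in $O(k(d+\log k))$ operations. The amortized cost is thus $O(d+\log K)$ per observation.

### 2.3 A Gradient Approximation Result

For a knot $a$, let $G_a$ be the probability that $Y$ lies strictly between $a$ and the preceding knot, taken to be $-\infty$ if there is none. We call this open interval a *gap*. The correction $c_a$ involves only pairs in a common gap, so it can be estimated with very small variance. The next result is proved in Appendix B.

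**Proposition 1.** *Let Assumption 1 hold. Fix $\beta\in\Theta$, an integer $1\le k\le3\sqrt m$, and a set of at most $k+1$ knots. Put $\Gamma^2=k^{-2}+\sum_aG_a^3$. On an extension of the probability space,*

$$
\hat g=g(\beta)+P_m\varphi_\beta+D+R,
$$

*where*

$$
\mathbb ED=0,\qquad \|D\|_{L^2}\le\frac{C\Gamma}{\sqrt m},\qquad \|R\|_{L^2}\le\frac{C(1+\Gamma\sqrt k)}m.
$$

*For every bounded $\mathbb R^d$-valued $f$ with $Pf=0$,*

$$
\Big|\mathbb E\Big\langle D,\sum_{i=1}^mf(O_i)\Big\rangle\Big|\le\frac Cm\sup\|f\|, \tag{3}
$$

*where $O_1,\dots,O_m$ is the epoch. If the knots are $\tau$ and $k$ independent copies of $Y$, then $\mathbb E\Gamma^2\le7/k^2$.*

### 2.4 Main Results: Error Bounds

The upper bound is proved in Appendix C.

**Theorem 1.** *Under Assumptions 1 and 2, for all $n\ge4$ and $K\ge1$,*

$$
\mathbb E\|\hat\beta-\hat\beta_{\rm Cox}\|^2\le C\left(\frac1{nK^2}+\frac{\log^2n}{n^2}\right), \tag{4}
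$$

$$
\Big|\,n\,\mathbb E\|\hat\beta-\beta^\star\|^2-\operatorname{tr}V\Big|\le C\left(\frac1{K^2}+\frac{\log n}{\sqrt n}\right). \tag{5}
$$

*If $K\to\infty$ as $n\to\infty$, then $\sqrt n(\hat\beta-\beta^\star)$ converges in law to $\mathcal N(0,V)$.*

A *one-pass algorithm with $S$ bits* has a fixed initial state and subsequent states $M_i=f_i(M_{i-1},O_i,\xi)\in\{0,1\}^S$. Its output $\tilde\beta$ is a function of $(M_n,\xi)$. The measurable maps $f_i$ are arbitrary, and the random seed $\xi$ does not count as memory. The lower bound is proved in Appendix D.

**Theorem 2.** *There are a universal $c>0$ and a family $\mathcal P$ of correctly specified Cox models with the following properties. Each model has $Z\in\{-1,1\}$ and baseline hazard in $[1/2,3/2]$. Each satisfies Assumptions 1 and 2 with $\tau=1$, $B=2$ and universal $\rho,\mu$. Every one-pass algorithm with $S\ge1$ bits satisfies*

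$$
\sup_{P\in\mathcal P}\mathbb E(\tilde\beta-\hat\beta_{\rm Cox})^2\ge\frac c{nS^2}\qquad\text{if }S\le c\,n^{1/2}, \tag{6}
$$

$$
\sup_{P\in\mathcal P}\Big(n\,\mathbb E(\tilde\beta-\beta^\star)^2-V\Big)\ge\frac c{S^2}\qquad\text{if }S\le c\,n^{1/4}. \tag{7}
$$

**Remark 1.** Suppose the times are recorded with $O(\log n)$ bits, or are nonnegative with a bounded density on $[0,\tau)$, as in $\mathcal P$. Then $O(\log(nd))$ bits per stored number suffice for our algorithm (Appendix C.4). For fixed $d$ and $S\ge C\log n$, take $K\asymp S/\log n$. The bounds (4) and (5) then match (6) and (7) to within a factor $O(\log^2n)$ throughout the stated ranges.

**Remark 2.** Since ties are allowed, $P$ may be the empirical law of a stored data set that satisfies the assumptions. Then (5) gives mean squared optimization error $O(1/T)$ after $T$ uniform accesses, with $O(d)$ memory. That rate alone also follows from unbiased gradients, such as those of Pilot or [9]. Theorem 1 additionally attains the leading constant $V$ with a single access to each observation.

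## 3 An Example

Let $Z$ be a uniform sign, independent of $(Y,\Delta)$, and let event times be continuous. Then $\beta^\star=0$ and $V=1/P(\Delta=1)$.

Consider a partial likelihood formed within a batch of size $b$. An event with $r$ subjects at risk contributes $1-\bar Z^2$ to the information, where $\bar Z$ is the mean of their $r$ signs. Its expected contribution is $1-1/r\le1-1/b$. The estimator based on disjoint batches therefore has asymptotic variance at least $V/(1-1/b)$.

A relative excess variance of $\epsilon$ thus requires batches of size at least $1/\epsilon$. By Theorem 1, our algorithm reaches it for large $n$ with $O(\epsilon^{-1/2})$ stored numbers.

## 4 Conclusion

One pass suffices for efficient Cox regression, and the optimal relative loss with $S$ bits is $S^{-2}$, up to logarithmic factors, in the ranges of Theorem 2. Our constants grow exponentially with $B$, and we have not evaluated the algorithm numerically. It remains open to close the $\log^2n$ gap and to allow risk sets that vanish at the end of the study.

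## A Elementary Background Results

The lemmas in this appendix use standard arguments.

**Lemma 1.** *For independent, identically distributed observations and functions with values in a Euclidean space, the following hold with a universal $C$.*

*(a) $\|(P_m-P)f\|_{L^4}\le C\|f(O)\|_{L^4}/\sqrt m$.*

*(b) If $\|f\|\le1$, then $\sup_t\|(P_m-P)[f\mathbf 1\{Y\ge t\}]\|$ has $L^4$ norm at most $C/\sqrt m$.*

*(c) If $\|h(o,o')\|\le1$, then $\|(P_m-P)^{\otimes2}h\|_{L^2}\le C/m$.*

*Proof.* For (a), expand the fourth power. Terms in which some index appears exactly once have mean zero, which leaves $O(m^2)$ terms.

For (b), symmetrize, condition on the data, and sort by decreasing $Y$. The supremum is bounded by the largest norm of a partial sum of a Rademacher series. Apply Doob's inequality and the same expansion.

For (c), center $h$ in each argument. The diagonal terms contribute at most $4/m$. Off-diagonal terms with different unordered index pairs are orthogonal. ∎

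**Lemma 2.** *Let $F$ be $\mu$-strongly convex on a compact convex set, with minimizer $x^\star$. Run $N\ge1$ steps of projected stochastic gradient descent with steps $\eta_t$ and unbiased gradients of norm at most $M$. The last iterate is within $3M/(\mu\sqrt N)$ of $x^\star$ in $L^4$.*

*Proof.* Let $r_t=\|x_t-x^\star\|$. Projection is nonexpansive, and $\langle\nabla F(x_t),x_t-x^\star\rangle\ge\mu r_t^2$. Expanding the fourth power gives

$$
\mathbb E[r_{t+1}^4\mid x_t]\le(1-4\mu\eta_t)r_t^4+10\eta_t^2M^2r_t^2+2\eta_t^4M^4.
$$

Use $10\eta_t^2M^2r_t^2\le\mu\eta_tr_t^4+25\eta_t^3M^4/\mu$ to obtain

$$
\mathbb Er_{t+1}^4\le\frac{t-1}{t+2}\,\mathbb Er_t^4+\frac{27M^4}{\mu^4(t+2)^3}.
$$

Multiply by $t(t+1)(t+2)$ and sum. This yields $\mathbb Er_{N+1}^4\le27M^4/(\mu^4N^2)$. ∎

**Lemma 3.** *Under Assumption 1, suppose a routine makes at most $\kappa m/2$ calls to an infinite stream. The number $\nu$ of observations it uses satisfies*

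$$
\mathbb E\nu\le m/2,\qquad \mathbb P(\nu>m')\le e^{-\kappa m'/8}\quad\text{for all integers }m'\ge m.
$$

*Proof.* Each observation completes the current call with conditional probability at least $\kappa$. This gives the first bound. It also gives $\mathbb P(\nu>m')\le\mathbb P(\mathrm{Bin}(m',\kappa)<\kappa m/2)$, to which Chernoff's inequality applies. ∎

**Lemma 4.** *For any law with $\|Z\|\le1$, including an empirical law, and all $\beta,\beta'\in\Theta$,*

$$
\|H(\beta)\|\le1,\qquad\|H(\beta)-H(\beta')\|\le2\|\beta-\beta'\|,\qquad H(\beta)\succeq e^{-4B}H(\beta').
$$

*Under Assumption 1, $\varphi_\beta$ has mean zero, is bounded by $C$, and is $C$-Lipschitz in $\beta$. For a bounded real $f$ with $Pf=0$, the derivative of $g(\beta)$ along $P^\theta=(1+\theta f)P$ at $\theta=0$ is $P[f\varphi_\beta]$.*

*Proof.* The covariance of $Q_{\beta,t}$ has norm at most $1$. Its derivative in a unit direction is a third central moment, of norm at most $2$. Also $dQ_{\beta,t}/dQ_{\beta',t}\ge e^{-4B}$. The last matrix inequality follows because $\operatorname{Var}X=\min_u\mathbb E(X-u)^2$.

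The functions $w_\beta,s_\beta,\bar z_\beta,g$ are bounded and Lipschitz in $\beta$, and $s_\beta\ge\kappa$. This gives the bounds on $\varphi_\beta$. Its middle term has mean zero by Fubini's theorem. Finally, the derivative of $\bar z(t)$ along $P^\theta$ is

$$
P\big[f\,w(Z)\mathbf 1\{Y\ge t\}(Z-\bar z(t))\big]/s(t).
$$

The product rule and Fubini's theorem give the last claim. ∎

## B Proof of Proposition 1

We always have $\sum_a\|\hat c_a\|\le2$, and hence $\|\hat g\|\le C$. If $N=0$, then $k\le3\sqrt m$ forces $m\le C$, and the expansion holds with $D=0$. We may therefore assume $N\ge cm/k$.

Append a fictitious independent stream to the epoch, so that all $N$ rounds finish. The moments $\hat p_a,\hat s_a,\hat v_a$ still use only the first $m$ observations. By Lemma 3, this modification changes $\hat g$ by at most $C/m$ in $L^2$, which we absorb in $R$. The rounds are now independent and identically distributed, and $\mathbb E\hat c_a=c_a$.

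### B.1 Size of the Correction

Define

$$
X=\sum_a\frac{\hat c_a-c_a}{s_a},\qquad T=\sum_a\|\hat c_a-c_a\|.
$$

The variable $X$ is a centered incomplete U-statistic, in the sense of [15]. Since $\sum_aG_a\le1$, Cauchy–Schwarz gives $\sum_aG_a^2\le\Gamma$.

Within one round, $\sum_aU_a/s_a$ is a two-sample U-statistic in the independent samples $(O_i,\tilde Z_i)$ and $O_l'$. Its kernel has norm at most $2/\kappa$. It vanishes unless $Y_i$ and $Y_l'$ lie in the same gap.

The second moment of the kernel is thus at most $C\sum_aG_a^2$. The second moment of its conditional mean, given either argument, is at most $C\sum_aG_a^3$. Terms with no common index are independent, so

$$
\mathbb E\|X\|^2\le\frac CN\left(\frac{\sum_aG_a^3}k+\frac{\sum_aG_a^2}{k^2}\right)\le\frac{C\Gamma^2}m. \tag{8}
$$

Next, $\|U_a\|\le2N_aN_a'/k^2$, where $N_a,N_a'$ are independent $\mathrm{Bin}(k,G_a)$ counts. Hence $\|U_a\|_{L^4}\le C(k^{-2}+G_a^2)$. Apply Lemma 1(a) to the rounds and sum over at most $k+1$ knots:

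$$
\|T\|_{L^4}\le C\Gamma\sqrt{k/m}. \tag{9}
$$

### B.2 Linearization

Let $\epsilon=\max_a(|\hat s_a-s_a|+\|\hat v_a-v_a\|)$. By Lemma 1(b), $\|\epsilon\|_{L^4}\le C/\sqrt m$. We have

$$
\frac1{\max\{\hat s_a,\kappa/2\}}=\frac1{s_a}-\frac{\hat s_a-s_a}{s_a^2}+O(\epsilon^2).
$$

For $\hat s_a\ge\kappa/2$, this is Taylor's formula. Otherwise $\epsilon\ge\kappa/2$ and every term is bounded.

Put $\lambda_a=(\hat v_a-\bar z(a)\hat s_a)/s_a$. Subtracting (1) from (2) gives

$$
\hat g-g=(P_m-P)\ell+X+\sum_a(\hat p_a-p_a)\lambda_a+O(\epsilon T+\epsilon^2), \tag{10}
$$

where $\ell$ is the bounded function

$$
\ell(o)=\delta\big(\bar z(a(y))-z\big)+w(z)\sum_{a\le y}\left(\frac{p_a(z-\bar z(a))}{s_a}-\frac{c_a}{s_a^2}\right).
$$

The sum in (10) equals $(P_m-P)^{\otimes2}h$ for the bounded kernel

$$
h(o,o')=\delta\,\mathbf 1\{y'\ge a(y)\}\,w(z')\,\frac{z'-\bar z(a(y))}{s(a(y))}.
$$

By Lemma 1(c), (9) and Hölder's inequality,

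$$
\hat g-g=(P_m-P)\ell+X+R,\qquad\|R\|_{L^2}\le C(1+\Gamma\sqrt k)/m. \tag{11}
$$

### B.3 Identifying the Linear Term

Let $\chi=\varphi_\beta-(\ell-P\ell)$ and $D=X-P_m\chi$. Then $P\chi=0$ and $\mathbb ED=0$, and (11) is the required expansion.

Let $\nu$ be the number of observations used by the rounds. Index the extended stream as $O_1,O_2,\dots$. Take a bounded real $f$ with $Pf=0$, and let $P^\theta=(1+\theta f)P$ for small $\theta$. The rounds remain unbiased under $P^\theta$, so

$$
c_a(P^\theta)=\mathbb E\Big[\hat c_a\prod_{i\le\nu}(1+\theta f(O_i))\Big].
$$

Lemma 3 gives $\nu$ an exponential moment, which permits differentiation under the expectation. Also $\mathbb E\sum_{i\le\nu}f(O_i)=0$. Differentiating (1) along $P^\theta$ and using Lemma 4, we obtain

$$
P[f\chi]=\sum_a\frac1{s_a}\frac{d\,c_a(P^\theta)}{d\theta}\Big|_{\theta=0}=\mathbb E\Big[X\sum_{i\le\nu}f(O_i)\Big]. \tag{12}
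$$

Apply (12) coordinatewise with $f=\chi$. Cauchy–Schwarz and Wald's second identity give

$$
P\|\chi\|^2\le\|X\|_{L^2}\big(\mathbb E\nu\cdot P\|\chi\|^2\big)^{1/2}.
$$

Thus $P\|\chi\|^2\le m\,\mathbb E\|X\|^2$. It follows that $\|D\|_{L^2}\le2\|X\|_{L^2}$, and (8) gives the bound on $D$.

Now let $f$ be vector-valued. The sum of $f(O_i)$ over $\nu<i\le m$ has conditional mean zero given the rounds. Therefore (12) gives

$$
\mathbb E\Big\langle D,\sum_{i\le m}f(O_i)\Big\rangle=-\mathbb E\Big\langle X,\sum_{m<i\le\nu}f(O_i)\Big\rangle.
$$

Since $\|X\|\le C$ and $\mathbb E(\nu-m)_+\le C/m$, this proves (3).

### B.4 Random Knots

The quantity $\mathbb E\sum_aG_a^3$ is the probability that three fresh times fall in a common gap. Order these three times together with the $k$ random knots, breaking ties at random. On that event, the three fresh times are consecutive. By exchangeability, its probability is at most

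$$
\frac{k+1}{\binom{k+3}3}\le\frac6{k^2}.
$$

Hence $\mathbb E\Gamma^2\le7/k^2$. ∎

## C Proof of the Upper Bound

### C.1 The Cox Estimator

**Lemma 5.** *Under Assumptions 1 and 2, $\|\hat\beta_{\rm Cox}-\beta^\star-P_n\psi\|_{L^2}\le C/n$.*

*Proof.* Evaluate all quantities at $\beta^\star$, and let a subscript $n$ denote the empirical version. Put

$$
\epsilon=\sup_t\big\|(P_n-P)[w(Z)(1,Z,ZZ^\top)\mathbf 1\{Y\ge t\}]\big\|,
$$

using the Frobenius norm for the matrix component. Lemma 1(b) gives $\|\epsilon\|_{L^4}\le C/\sqrt n$. At each observed time,

$$
s\,(\bar z_n-\bar z)=(v_n-v)-\bar z_n(s_n-s).
$$

Since $\|\bar z_n\|\le1$, this shows first that $\|\bar z_n-\bar z\|\le C\epsilon$, and then that

$$
\bar z_n-\bar z=(v_n-\bar z s_n)/s+O(\epsilon^2).
$$

Consequently $g_n=P_n\varphi_{\beta^\star}+(P_n-P)^{\otimes2}h+O(\epsilon^2)$, where

$$
h(o,o')=\delta\mathbf 1\{y'\ge y\}w(z')(z'-\bar z(y))/s(y).
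$$

The same ratio identity applies to second moments. Lemma 1 now gives

$$
\|g_n-P_n\varphi_{\beta^\star}\|_{L^2}\le\frac Cn,\qquad\|g_n\|_{L^4}+\|H_n-H_\star\|_{L^4}\le\frac C{\sqrt n}. \tag{13}
$$

Let $\mu'=\mu e^{-4B}/2$. By Markov's inequality, with probability at least $1-C/n^2$ we have $\|H_n-H_\star\|\le\mu/2$ and $\|g_n\|<\mu'$. On this event, Lemma 4 shows that the empirical loss is $\mu'$-strongly convex on $\Theta$. Thus $\|\hat\beta_{\rm Cox}-\beta^\star\|\le\|g_n\|/\mu'<1$, and the minimizer is interior. Taylor's formula yields

$$
0=g_n+H_\star(\hat\beta_{\rm Cox}-\beta^\star)+O\big(\|H_n-H_\star\|\|g_n\|+\|g_n\|^2\big).
$$

Apply (13). On the complementary event, the error is bounded by $C$, which contributes at most $C/n$ in $L^2$. ∎

### C.2 One Newton Step

Let $P^{(j)}$ be the empirical law of epoch $j$. Let $D_j$ be given by Proposition 1, applied conditionally on the earlier epochs and their coins.

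**Lemma 6.** *For $1\le j\le2q-1$,*

$$
\beta_j-x_j-\beta^\star=P^{(j)}\psi-H_\star^{-1}D_j+R_j,
$$

*where $\|D_j\|_{L^2}\le C/(k_j\sqrt{m_j})$ and $\|R_j\|_{L^2}\le C/m_j$.*

*Proof.* Write $m=m_j$ and $r=\|\beta_j-\beta^\star\|$. Pilot uses unbiased gradients of norm at most $2$. Lemmas 2 and 3 therefore give $\|r\|_{L^4}\le C/\sqrt m$. Here and below, epochs too short for one step are covered by enlarging $C$.

Since $\|g(\beta_j)\|\le r$ and $\Gamma\le\sqrt2$, Proposition 1 gives

$$
\mathbb E\big[\|\hat g_j\|^2\mid\text{earlier epochs}\big]\le C(r^2+1/m). \tag{14}
$$

Solve is stochastic gradient descent for $\frac12x^\top H(\beta_j)x-\hat g_j^\top x$. Its feasible ball contains $H(\beta_j)^{-1}\hat g_j$. Its gradients are unbiased and have norm at most $C\|\hat g_j\|$. By Lemmas 2 and 3 and (14),

$$
\|x_j-H(\beta_j)^{-1}\hat g_j\|_{L^2}\le C\|\hat g_j\|_{L^2}/\sqrt m\le C/m.
$$

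By Lemma 4, replacing $H(\beta_j)^{-1}$ with $H_\star^{-1}$ costs at most $Cr\|\hat g_j\|$. By (14), this also has $L^2$ norm at most $C/m$.

Lemma 4 further gives $g(\beta_j)=H_\star(\beta_j-\beta^\star)+O(r^2)$. It also shows that $P^{(j)}(\varphi_{\beta_j}-\varphi_{\beta^\star})$ has conditional $L^2$ norm at most $Cr/\sqrt m$. Substitute these into Proposition 1 and average using $\mathbb E\Gamma^2\le7/k_j^2$. The bounds of the proposition are uniform in $\beta$, so the dependence between $\beta_j$ and the knots does not affect this step. ∎

### C.3 Proof of Theorem 1

Put $\bar D=(n-2)^{-1}\sum_jm_jH_\star^{-1}D_j$. There are $O(\log n)$ epochs, only two observations are omitted from the average, and $\psi$ is bounded. Lemma 6 therefore gives

$$
\hat\beta-\beta^\star=P_n\psi-\bar D+\bar R,\qquad\|\bar R\|_{L^2}\le\frac{C\log n}n. \tag{15}
$$

We have $\sqrt{m_j}/k_j\le\sqrt{m_j}/K+C$ and $\sum_j\sqrt{m_j}\le C\sqrt n$. Hence

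$$
\|\bar D\|_{L^2}\le C\left(\frac1{K\sqrt n}+\frac{\log n}n\right).
$$

Together with Lemma 5, this proves (4). The central limit theorem for $P_n\psi$ gives asymptotic normality.

For (5), note that $D_j$ has conditional mean zero given earlier epochs and is independent of later ones. Apply (3) within epoch $j$, with $f=H_\star^{-1}\psi$. This gives

$$
|\mathbb E\langle P_n\psi,\bar D\rangle|\le\frac1{n(n-2)}\sum_jm_j\frac C{m_j}\le\frac{C\log n}{n^2}.
$$

Now expand the squared norm of (15). The leading term is $\operatorname{tr}V/n$. The cross term between $P_n\psi$ and $\bar R$ is $O(n^{-3/2}\log n)$. The remaining terms are $O(n^{-1}K^{-2}+n^{-2}\log^2n)$. ∎

### C.4 Finite Precision

In this subsection, constants may also depend on $\tau$ and the density bound of Remark 1. Run the exact algorithm alongside a version that rounds stored numbers toward zero with precision $\epsilon$. Use the same observations and the same uniform variables for acceptance decisions.

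Times that are already discrete are kept exact. In the bounded-density case, round times to a grid containing $\tau$. With probability $1-O(n^2\epsilon)$, this preserves all order relations among the observed times and $\tau$.

While the decisions agree, all differences are at most $(nd)^C\epsilon$. Indeed, Pilot uses nonexpansive projections, and (2) is Lipschitz in its inputs. Solve amplifies errors by at most $\prod_t(1+2\eta_t)\le n^{2/\mu}$. Each of the $O(n)$ acceptance decisions is therefore the first to differ with probability at most $(nd)^C\epsilon$.

Both outputs are bounded. Taking $\epsilon$ to be a sufficiently small inverse power of $nd$ makes their $L^2$ distance at most $n^{-2}$. This preserves (4) and (5).

## D Proof of the Lower Bound

We hide $k$ random bits in the baseline hazard. Recovering the score of a block then requires estimating an inner product from a short message, as in one-way gap-Hamming bounds [16]. The resulting loss of Fisher information is converted to a risk bound, as in [17]. All constants in this appendix are universal.

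### D.1 The Family of Models

Let $k\ge2$, and divide $[0,1)$ into $k$ equal cells. For $\sigma\in\{-1,1\}^k$ and $t$ in the closure of cell $j$, set

$$
\Lambda_\sigma(t)=t+\frac{\sigma_j}2\min\Big\{t-\frac{j-1}k,\ \frac jk-t\Big\}.
$$

Under $P_{\beta,\sigma}$, the covariate $Z$ is a uniform sign, and the event time has cumulative hazard $e^{\beta Z}\Lambda_\sigma$. Observation stops at time $1$, so $\Delta=\mathbf 1\{Y<1\}$. Let $\mathcal P$ contain these laws for all $k$, $\sigma$ and $|\beta|\le1$.

These models are correctly specified, so $\beta^\star=\beta$. Each group survives to time $1$ with probability at least $e^{-e}$, and the event probability is bounded below. Thus both assumptions hold with universal constants.

The score for $\beta$, with $\sigma$ fixed, is

$$
u(O)=Z\big(\Delta-e^{\beta Z}\Lambda_\sigma(Y)\big)
=Z\big(\Delta-\cosh(\beta)\Lambda_\sigma(Y)\big)-\sinh(\beta)\Lambda_\sigma(Y). \tag{16}
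$$

Also,

$$
\frac{dP_{\beta,\sigma}}{dP_{0,\sigma}}=\exp\big(\beta Z\Delta-(e^{\beta Z}-1)\Lambda_\sigma(Y)\big)\ge e^{-3|\beta|}. \tag{17}
$$

Let $q_\pm(t)=e^{\pm\beta}\exp(-te^{\pm\beta})$. Changing time by $\Lambda_\sigma$ shows that the Fisher information $I(\beta)$ and the Cox variance satisfy

$$
I(\beta)=\int_0^1\frac{q_++q_-}2\,dt,\qquad V^{-1}=H_\star=\int_0^1\frac{2q_+q_-}{q_++q_-}\,dt.
$$

Both integrals are positive, smooth, even functions of $\beta$. Both equal $I_0=1-e^{-1}$ at zero. Hence

$$
I(\beta)\le I_0+C\beta^2,\qquad V\le I_0^{-1}+C\beta^2. \tag{18}
$$

At $\beta=0$ we have $\bar z=0$ and $\varphi_0=-u$, so $\psi=u/I_0$.

### D.2 Information Lost in One Block

We use Marton's inequality [18]. If $\pi$ is a product law on $\{-1,1\}^k$, then any law $\pi'$ can be coupled with $\pi$ so that the expected Hamming distance is at most $\sqrt{k\,\mathrm{KL}(\pi'\|\pi)/2}$.

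**Lemma 7.** *There are $C_0\ge2$ and $c_0>0$ such that the following holds for $k\ge C_0S$ and $|\beta|\le1/k$. Let $\sigma$ be uniform, and let $A$ be an $S$-bit variable with arbitrary dependence on $\sigma$. Given $(\sigma,A)$, let $O_1,\dots,O_k$ be independent with law $P_{\beta,\sigma}$. If $A'$ is an $S$-bit function of $(A,O_1,\dots,O_k)$, then*

$$
\mathbb E\operatorname{Var}\Big(\sum_{i=1}^ku(O_i)\,\Big|\,\sigma,A,A'\Big)\ge\frac{c_0}k.
$$

*Proof.* Write $U=\sum_iu(O_i)$. We bound $\mathbb E(U-F(\sigma,A,A'))^2$ from below for every function $F$. Replace the law of the block by $P_{0,\sigma}^{\otimes k}$, keeping $u$, $F$ and the law of $(\sigma,A)$ unchanged. By (17), the original expectation is at least $e^{-3}$ times the new one.

From now on we use the new law. The signs $Z_i$ are uniform and independent of $(\sigma,A,\mathbf Y)$, where $\mathbf Y=(Y_1,\dots,Y_k)$.

*Step 1: Select cells.* Let $J$ be the set of cells that contain exactly one observed time, lying in the middle half of the cell. For $j\in J$, denote its index by $i(j)$. The density of $Y$ on $[0,1)$ lies between $1/(2e)$ and $3/2$. Therefore

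$$
\mathbb P(j\in J)\ge\frac1{4e}\Big(1-\frac3{2k}\Big)^{k-1}\ge c,\qquad\text{so}\qquad\mathbb E|J|\ge ck.
$$

The density on cell $j$ depends only on $\sigma_j$, and $\mathbb P(Y=1)$ does not depend on $\sigma$. So the law of $\sigma$ given $\mathbf Y$ is a product law. For $j\in J$, the posterior odds of $\sigma_j$ lie in $[1/(3e),3e]$. Thus $\operatorname{Var}(\sigma_j\mid\mathbf Y)\ge c$.

*Step 2: Reduce to a quadratic form.* Let $\zeta=(Z_{i(j)})_{j\in J}$. Let $W$ consist of $A$, $\mathbf Y$ and all the other signs $Z_i$. Given $W$, the vector $\zeta$ is uniform and independent of $\sigma$, and $A'$ is a function of $\zeta$.

By (16), $U$ equals $\langle\zeta,x(\sigma)\rangle$ plus a function of $(W,\sigma)$, where

$$
x_j(\sigma)=\alpha_j-\gamma_j\sigma_j,\qquad\frac1{8k}\le\gamma_j\le\frac1{2k}.
$$

The coefficients $\alpha_j,\gamma_j$ are determined by $\mathbf Y$ and $\beta$. Put $\Sigma=\mathbb E[\operatorname{Cov}(\zeta\mid W,A')\mid W]$, so that $0\preceq\Sigma\preceq I$. Then

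$$
\mathbb E(U-F)^2\ge\mathbb E\operatorname{Var}(U\mid\sigma,W,A')=\mathbb E\big[x(\sigma)^\top\Sigma\,x(\sigma)\big]. \tag{19}
$$

Fix a value of $W$, and let $\mathsf I$ denote mutual information under this conditioning. Pinsker's inequality and independence of the coordinates of $\zeta$ give

$$
|J|-\operatorname{tr}\Sigma=\sum_{j\in J}\mathbb E\big(\mathbb E[\zeta_j\mid A']\big)^2
\le2\sum_{j\in J}\mathsf I(\zeta_j;A')\le2\,\mathsf I(\zeta;A')\le2S. \tag{20}
$$

*Step 3: Remove the influence of $A$.* The expected KL divergence of the law of $\sigma$ given $W$ from its law given $\mathbf Y$ is the conditional mutual information between $\sigma$ and $A$ given $\mathbf Y$. This is at most $S$.

For each $W$, use Marton's inequality to couple $\sigma$ with a vector $\tilde\sigma$ whose law is the product posterior given $\mathbf Y$. By Jensen's inequality, their expected Hamming distance is at most $\sqrt{kS}$. Thus

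$$
\mathbb E\|x(\sigma)-x(\tilde\sigma)\|^2\le k^{-2}\sqrt{kS}.
$$

Given $W$, the coordinates of $\tilde\sigma$ are independent. Step 1 and (20) yield

$$
\mathbb E\big[x(\tilde\sigma)^\top\Sigma\,x(\tilde\sigma)\mid W\big]
\ge\sum_{j\in J}\gamma_j^2\operatorname{Var}(\sigma_j\mid\mathbf Y)\Sigma_{jj}\ge\frac c{k^2}(|J|-2S).
$$

Finally, $x^\top\Sigma x\ge\frac12\tilde x^\top\Sigma\tilde x-\|x-\tilde x\|^2$ for all $x,\tilde x$. So (19) is at least

$$
k^{-2}\big(ck-CS-\sqrt{kS}\big).
$$

Taking $C_0$ sufficiently large proves the lemma. ∎

### D.3 Proof of Theorem 2

Take $k=\lceil C_0S\rceil$ and let $\sigma$ be uniform. We prove lower bounds on average risks, so we may fix the seed $\xi$. In both ranges of the theorem, $k\le n$ if $c$ is small enough.

Split the stream into $\lfloor n/k\rfloor$ blocks of length $k$ and one remaining block. Let $A_j$ be the state after block $j$. The event that all these states take specified values is a product of events concerning the individual blocks.

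Hence, given $\sigma$ and all the $A_j$, the blocks are independent. The conditional law of block $j$ is its law given $(\sigma,A_{j-1},A_j)$. Put $U_n=\sum_{i\le n}u(O_i)$. Further conditioning reduces expected variance, so Lemma 7 gives

$$
\mathbb E\operatorname{Var}(U_n\mid\sigma,M_n)\ge\Big\lfloor\frac nk\Big\rfloor\frac{c_0}k\ge\frac{c_1n}{k^2}
\qquad\text{for }|\beta|\le\frac1k, \tag{21}
$$

with $c_1=c_0/2$.

*Proof of (6).* Take $\beta=0$. Then $P_n\psi=U_n/(nI_0)$, and $\tilde\beta$ is a function of $M_n$. By (21) and Lemma 5,

$$
\|\tilde\beta-\hat\beta_{\rm Cox}\|_{L^2}\ge\frac{\sqrt{c_1}}{k\sqrt n}-\frac Cn.
$$

When $k$ is at most a small constant times $\sqrt n$, the right side is at least half its first term. This proves (6).

*Proof of (7).* For fixed $\beta$, the Fisher information of the finite-valued observation $(\sigma,M_n)$ is

$$
\mathcal I(\beta)=\mathbb E\big(\mathbb E[U_n\mid\sigma,M_n]\big)^2=nI(\beta)-\mathbb E\operatorname{Var}(U_n\mid\sigma,M_n).
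$$

Independently of $\sigma$, give $\beta$ the prior density $h^{-1}\cos^2(\pi\beta/(2h))$ on $[-h,h]$, where $h\le1/k$. The van Trees inequality [19] states that, for this prior, every estimator has Bayes mean squared error at least $(\mathbb E\mathcal I(\beta)+\pi^2/h^2)^{-1}$. Its regularity conditions hold because the probabilities of $(\sigma,M_n)$ are smooth in $\beta$ and their support does not depend on $\beta$.

By (18) and (21),

$$
n\,\mathbb E(\tilde\beta-\beta)^2\ge\left(I_0+Ch^2-\frac{c_1}{k^2}+\frac{\pi^2}{nh^2}\right)^{-1}.
$$

Choose $h=c_2/k$, with $c_2\le1$ small enough that $Ch^2\le c_1/(4k^2)$ for the constant in (18). If $k$ is at most a small constant times $n^{1/4}$, then also $\pi^2/(nh^2)\le c_1/(4k^2)$. Since $I_0\le1$,

$$
n\,\mathbb E(\tilde\beta-\beta)^2\ge\Big(I_0-\frac{c_1}{2k^2}\Big)^{-1}\ge\frac1{I_0}+\frac{c_1}{2k^2}.
$$

On the support of the prior, (18) gives $V\le I_0^{-1}+c_1/(4k^2)$. Subtracting proves (7). ∎
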